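\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathrm{pa}}

\title{Checkpoints versus Arbitrary Exact Caches\\ for Recurrent LLM Serving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse prefix caching keeps a few states of a recurrent LLM and replays the tokens between them. The best positions for these checkpoints can be computed, but a cache could store something else: differences of states, parts of states, or codes that mix layers and positions. We compare checkpoints with \emph{every} static exact cache, on arbitrary prefix tries and for any number of layers, in two models of recomputation.

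The first model is an invertible linear recurrence over a finite field, with unrestricted inputs. When work is the worst-case number of input blocks fetched, we determine the memory/recompute frontier exactly. Any cache as large as $M$ states is matched, request by request, by $M$ checkpoints from which the recurrence is run forward or backward. If the cache may fetch individual scalars, doubling both memory and work always suffices, and $2k$ extra checkpoints match its expected work under any overlap law that is constant on each of $k$ unbranched paths partitioning the trie. The second model is a stack of equally sized random-oracle layers, which cannot be rewound. For long states, a random checkpoint set of mean size at most $\frac94M+o(1)$ matches the expected work of any cache on every request, whatever the depth. The constant cannot be lowered below $\frac76$: XOR-ing states of different layers beats every uncoded placement, even on a four-token prefix.
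\end{abstract}

\section{Introduction}

A recurrent layer overwrites its state at every token, so a server that wants to resume from the middle of a cached prefix has to pay in memory or in recomputation. Shirokikh and Nikolenko~\cite{sn} formalized this choice as \emph{sparse prefix caching}. They keep $M$ exact checkpoints, replay from the deepest usable one, and find the best positions along a single prefix by dynamic programming. Under uniform overlap on $N$ positions, the expected replay is about $N/(2M)$.

This gives the Pareto frontier of one kind of cache, and other kinds have since appeared. PrefixChain stores compressed differences between states~\cite{prefixchain}, and FrontierReplay logs the inputs of recurrent layers~\cite{frontier}. One could also checkpoint each head at different positions, or store parities across layers and recompute only some layers. The dynamic program does not tell us whether such a design could be far better than checkpoints.

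There is reason to suspect that it could. On general computation graphs, storing XORs of intermediate values was recently shown to beat storing the values themselves~\cite{der}, even by polynomial factors~\cite{marszalik}. A deep recurrent model offers the same opening: each request needs many states, and what it recomputes in one layer can help decode another.

We therefore ask: among \emph{all} data structures of a given size that return the exact recurrent state at any node of a prefix trie, how little recomputation is possible? We show that checkpoints are optimal or within a small constant of optimal, and that the constant does not grow with the depth of the model or the size of the trie.

\paragraph{Our contributions.}
\begin{enumerate}
\item For invertible linear recurrences over a finite field with blockwise, worst-case recomputation, we find the exact frontier on every trie and for every overlap law (Theorem~\ref{thm:exact}). It is attained by checkpoints that can be \emph{rewound} as well as replayed, and it is computable in polynomial time.
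\item In the same model we let the cache recompute any subset of layers, heads, tokens and coordinates. This saves at most $2k$ checkpoints for a histogram with $k$ bins, and at most a factor of two in memory and in work simultaneously for any law (Theorem~\ref{thm:scalar}). Under uniform overlap with $1\ll M\ll N$, the optimum is asymptotically $N/(4M)$.
\item For random-oracle layers with long states of equal size, we prove that the forward-only checkpoints of~\cite{sn}, placed at random, match any cache with asymptotically at most $9/4$ times its memory on average and no extra expected work (Theorem~\ref{thm:blackbox}).
\item We show that some loss is unavoidable in that model, by giving a two-layer code that requires a factor approaching $7/6$ (Theorem~\ref{thm:xor}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:formulation} defines the two models. Section~\ref{sec:theory} states the results and explains the main ideas. Section~\ref{sec:conclusion} lists limitations, and all proofs are in the appendix. The paper contains no experiments.

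\section{Related Work}
\label{sec:related}

\paragraph{Prefix caches for recurrent layers.}
Marconi~\cite{marconi} and Premix~\cite{premix} study which entries of a hybrid-model cache to retain, and~\cite{sn} studies where to put checkpoints inside an entry. These works fix the representation of the cache. The systems in~\cite{prefixchain,frontier} propose other representations. We prove limits that hold for all representations within our models.

\paragraph{Prefix sums and matrix rigidity.}
Our linear model is a systematic data structure problem~\cite{gm}. For rank queries on a bit string, Miltersen~\cite{miltersen} and Golynski~\cite{golynski} proved worst-case lower bounds up to constant factors. The closest exact result is by Pudl\'ak and Vav\v{r}\'in~\cite{pv}, who computed the rigidity of the all-ones triangular matrix. In our terms, they treat one prefix, the uniform law, a scalar state, a linear encoder and non-adaptive probes. Theorem~\ref{thm:exact} removes all five restrictions. Its proof adapts the degree argument that Nisan, Rudich and Saks used for independent decision-tree problems with help bits~\cite{nrs}. Running a recurrence backward to save memory is familiar from training~\cite{mackay}.

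\paragraph{Pebbling in the random-oracle model.}
Dwork, Naor and Wee introduced the extraction of a set of stored values from the execution of an arbitrary algorithm~\cite{dnw}. Alwen et al.~\cite{scrypt} and Pietrzak~\cite{pietrzak} used it to show that storing plain values is essentially optimal for \emph{parallel time}. This handles a single recurrent layer. With $L$ layers, parallel time can be about $L$ times smaller than total work, and for total work coding can help~\cite{der,marszalik}. Theorem~\ref{thm:blackbox} bounds total work with no factor depending on $L$. We combine the standard extraction with an average over orderings of the requests, an idea from converse bounds for index coding and coded caching~\cite{bbjk,yma}. The main new step is to round the resulting inequality to a checkpoint set without increasing the work.

\paragraph{Medians on trees.}
Weighted $k$-median on a tree with $n$ nodes can be solved in $O(kn^2)$ time~\cite{tamir}. The trade-off in Theorem~\ref{thm:scalar}.2 has the form of the filtering bound of Lin and Vitter~\cite{lv}, with an arbitrary data structure in place of a fractional solution.

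\section{Problem Formulation}
\label{sec:formulation}

Cached prefixes form a trie with root $o$ and $n$ other nodes. We write $\pa(v)$ for the parent of $v$ and identify $v$ with the edge that enters it. A \emph{request} is a non-root node $v$, and its answer is the state $h_v$ of all recurrent layers. An \emph{overlap law} $p$ is a probability distribution on requests. A single prefix is a path with $n=N$.

For a checkpoint set $\C$, let $r(v;\C)$ be the distance from $v$ to its deepest ancestor in $\C\cup\{o\}$, counting $v$ as its own ancestor. Let $d(v;\C)$ be the distance in the trie from $v$ to the nearest node of $\C\cup\{o\}$. Put
\[
V_M(p)=\min_{|\C|\le M}\sum_v p_v\,r(v;\C),\qquad
U_M(p)=\min_{|\C|\le M}\sum_v p_v\,d(v;\C).
\]
On a single prefix, $V_M$ is the value of the dynamic program of~\cite{sn}.

A \emph{cache} consists of an encoder and a decoder, both deterministic and computationally unbounded. The encoder sees all the data and produces the cache content. The decoder receives $v$, reads the content for free, does some recomputation adaptively, and must output $h_v$. Memory $M$ is measured in full states, and the work $T_v$ of request $v$ is measured in full replay steps.

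\paragraph{Linear recurrences.}
Let $\F$ be a finite field, let $h_o=0$, and let
\[
h_v=A_vh_{\pa(v)}+B_vu_v\in\F^D .
\]
The matrices $A_v,B_v$ are known and invertible, and the inputs $u_v\in\F^D$ are arbitrary. A node represents a block of tokens. A cache has memory $M$ if its content takes at most $|\F|^{DM}$ values. Recomputation means probing inputs, and we count it in two ways:
\begin{enumerate}
\item[(1)] with \emph{block probes}, a probe returns a whole vector $u_e$, and $T_v$ is the largest number of probes made for $v$ on any input;
\item[(2)] with \emph{scalar probes}, a probe returns one coordinate, and $DT_v$ is the mean number of probes made for $v$ on a uniformly random input.
\end{enumerate}
Since $h_{\pa(v)}=A_v^{-1}(h_v-B_vu_v)$, storing the states at $\C$ gives work $d(v;\C)$ in both cases.

Let $\Phi_o=I$ and $\Phi_v=A_v\Phi_{\pa(v)}$. We also consider a \emph{token-level variant}, in which $B_v$ is rectangular and the columns of any $\kappa$ of the matrices $\Phi_v^{-1}B_v$ together span $\F^D$. The block model has this property with $\kappa=1$.

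\begin{remark}[Relation to actual layers]
A head of Mamba-2, GLA or Gated DeltaNet~\cite{mamba2,gla,gdn} has the form $S_t=S_{t-1}G_t+u_tk_t^\top$, with keys of dimension $d_k$. Fix generic keys and gates and regard the values $u_t$ as the data. This is the token-level variant with $\kappa=d_k$, and grouping $d_k$ tokens gives the block model. Our lower bounds also apply to exact rational arithmetic with inputs in $\{0,\dots,P-1\}$, by reduction modulo a prime $P$ for which the hypotheses remain true. One unit of memory is then $D\log_2P$ bits. Rewinding is not exact in floating point, which motivates the second model.
\end{remark}

\paragraph{Black-box recurrences.}
There are $L$ layers. Layer $\ell$ at node $v$ has a state $h_v^\ell$ of $w$ bits and an activation $a_v^\ell$ of $w_a$ bits:
\[
(h_v^\ell,a_v^\ell)=F_{v,\ell}\bigl(h_{\pa(v)}^\ell,a_v^{\ell-1}\bigr).
\]
The values $h_o^\ell$ and $a_v^0$ are fixed. The \emph{cells} $F_{v,\ell}$ are independent uniformly random functions, so the cache cannot exploit the internals of a layer. The cache content is any function of the cells that has $MLw$ bits. The decoder may call any cell on any input, at most $Q$ times per request in total, and $LT_v$ is the expected number of calls made for $v$. Storing the states of all layers at $\C$ gives work $r(v;\C)$.

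Our lower bound holds even if the decoder receives all activations for free. It therefore also applies when attention KV entries computed from these activations are kept outside the budget, as they are in~\cite{sn}.

\section{Theoretical Analysis}
\label{sec:theory}

Each lower bound takes an arbitrary cache and produces checkpoints that perform about as well. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Linear recurrences}

\paragraph{Blockwise recomputation.}
We first charge for whole steps through the stack, as~\cite{sn} does. Here nothing is better than checkpoints.

\begin{theorem}[Exact frontier for block probes]
\label{thm:exact}
Consider a cache of memory $M$ with block probes, for a linear recurrence on any trie.
\begin{enumerate}
\item There is a set $\C$ with $|\C|\le M$ and $d(v;\C)\le T_v$ for all $v$. Consequently, for every law $p$, the minimum of $\sum_vp_vT_v$ over all caches of memory $M$ is exactly $U_M(p)$.
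\item In the token-level variant, there is a set $\C$ with $|\C|\le M$ and $d(v;\C)\le T_v+2(\kappa-1)$ for all $v$.
\end{enumerate}
\end{theorem}

An optimal cache can thus be found by the algorithm of~\cite{tamir}, with $M+1$ medians and a large weight on the root. Rewinding can save more than a constant factor. On a single prefix, one checkpoint at $N$ gives $d(v;\C)\le N-v$. To get $r(v;\C)\le N-v$, one needs a checkpoint in each of the $\Omega(\log N)$ disjoint intervals $[N-2\cdot3^j,\,N-3^j]$.

\paragraph{Partial recomputation.}
With scalar probes, a request may recompute different layers at unrelated positions, including positions on other branches. Write $T_v(X)$ for the part of $T_v$ spent on the edge set $X$, and $\partial S$ for the set of edges with exactly one endpoint in $S$.

\begin{lemma}[Ordered cut bound]
\label{lem:cut}
Let $S_1,\dots,S_t$ be disjoint sets of non-root nodes, and let $q_i\in S_i$. Every cache with scalar probes satisfies
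\[
M\ge\sum_{i=1}^t\Bigl(1-T_{q_i}(\partial S_i\cup\dots\cup\partial S_t)\Bigr).
\]
\end{lemma}

We apply the lemma to random sets, listed from the smallest scale to the largest. A request is then charged only for boundaries at its own scale or above, and its probes rarely hit them. Call a downward path \emph{unbranched} if each of its nodes except the last has exactly one child.

\begin{theorem}[Scalar probes give little more]
\label{thm:scalar}
Consider a cache of memory $M$ with scalar probes, for a linear recurrence on any trie.
\begin{enumerate}
\item For every partition of the non-root nodes into unbranched paths $P_1,\dots,P_k$, there is a set $\C$ with $|\C|\le M+2k$ and
\[
\sum_{v\in P_j}d(v;\C)\le\sum_{v\in P_j}T_v\qquad\text{for all }j.
\]
Hence $\sum_vp_vT_v\ge U_{M+2k}(p)$ whenever $p$ is constant on each $P_j$.
\item For every $\varepsilon>0$, there is a set $\C$ with $|\C|\le(1+1/\varepsilon)M$ and $d(v;\C)\le(1+\varepsilon)T_v$ for all $v$.
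\item On a single prefix,
\[
\frac1N\sum_vT_v\ge\frac{N}{4(M+1)}-\frac{M+1}{N}.
\]
For integer $1\le M\le N$, some $M$ checkpoints have average work at most $N/(4M)$.
\end{enumerate}
\end{theorem}

Under uniform overlap with $1\ll M\ll N$, balanced forward replay is therefore asymptotically a factor of two from the best possible cache, and rewinding recovers all of that factor.

\subsection{Black-box recurrences}

Without rewinding, the benchmark is $r(v;\C)$. Let
\[
\eta=1+\bigl\lceil\log_2\bigl(n^2L(Q+1)\bigr)\bigr\rceil,\qquad
M'=\frac{Mw+1}{w-\eta},
\]
and assume $w>\eta$. Then $M'\to M$ as $w\to\infty$ with the other parameters fixed. Actual layer states have millions of bits, so the difference is negligible.

\begin{theorem}[Depth-independent optimality of forward checkpoints]
\label{thm:blackbox}
For every cache of memory $M$ in the black-box model, on any trie and for any $L$, there is a random checkpoint set $\C$ with
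\[
\E|\C|\le\tfrac94M'\qquad\text{and}\qquad \E[r(v;\C)]\le T_v\quad\text{for all }v.
\]
Moreover, let $m=\lceil\frac94M'\rceil$. For every law $p$ we have $V_m(p)\le\sum_vp_vT_v$ on a single prefix, and $V_{2m}(p)\le\sum_vp_vT_v$ on any trie.
\end{theorem}

The proof has two steps. Fix a law $p$ and the cells. A call to $F_{v,\ell}$ is \emph{genuine} if its input is $(h^\ell_{\pa(v)},a_v^{\ell-1})$. Such a call \emph{uses} $h^\ell_{\pa(v)}$ and \emph{produces} $h_v^\ell$. A request also uses the $L$ states in its answer. Let $c_v^\ell$ be the $p$-mass of the requests that produce $h_v^\ell$, and let $k_v^\ell$ be the mass of those that use or produce it. Set $x_v^\ell=1-c_v^\ell/k_v^\ell$, with $x_v^\ell=0$ if $k_v^\ell=0$.

\begin{lemma}[Random-order bound]
\label{lem:order}
On average over the cells, $\sum_{\ell}\sum_{v\ne o}x_v^\ell\le LM'$.
\end{lemma}

It is tempting to checkpoint $v$ with probability $x_v^\ell$. This can fail, because a request may compute states that are not on its way to its own answer. Doing so lowers $x_v^\ell$ and leaves the demand at $v$ unchanged. The second step accounts for all such detours. Below, sums over $u$ range over the children of $v$.

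\begin{lemma}[Rounding without extra work]
\label{lem:round}
Suppose that numbers $0\le s_v\le c_v\le k_v$, defined for $v\ne o$, satisfy
\[
c_u\le k_v\quad\text{for every child $u$ of $v$},\qquad
0\le p_v+\sum_us_u-s_v\le k_v-c_v .
\]
Let $x_v=1-c_v/k_v$, with $x_v=0$ if $k_v=0$. Then some random set $\C$ satisfies
\[
\E|\C|\le\frac94\sum_vx_v,\qquad \sum_vp_v\,\E[r(v;\C)]\le\sum_vc_v .
\]
\end{lemma}

\paragraph{Coding across layers.}
Detours can be profitable. A request can run \emph{past} its own position in one layer to obtain the key that decodes its state in another.

\begin{theorem}[Coded checkpoints beat uncoded ones]
\label{thm:xor}
For $L=2$ and a single prefix with $N=4$, there is a cache with $M=\frac12+2w_a/w$ and $T_3=T_4=2$. Under the law $p_3=\frac14$, $p_4=\frac34$, every random checkpoint set with expected work at most $2$ has mean size at least $\frac7{12}$. Hence the constant $\frac94$ in Theorem~\ref{thm:blackbox} cannot be replaced by any number below $\frac76$.
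\end{theorem}

A separate checkpoint set for each layer corresponds to a random set, obtained by choosing a layer uniformly. When $w>24w_a$, the code therefore also beats all per-layer placements of the same memory.

\section{Conclusion}
\label{sec:conclusion}

In both models, the memory/recompute frontier of recurrent prefix caches is governed by a median problem on the trie. The problem is two-sided for invertible linear recurrences and one-sided for black-box ones. Coding across layers can help, but in these models it cannot move the frontier by more than constant factors.

The results concern static exact caches with unrestricted inputs. They do not limit compression that exploits the statistics of real activations or tolerates small errors. The black-box bound assumes that all layers have the same state size and cost.

Two gaps remain. We do not know the best constant between $7/6$ and $9/4$ in Theorem~\ref{thm:blackbox}. For scalar probes and general laws, we do not know whether the factors in Theorem~\ref{thm:scalar}.2 can be removed by allowing random checkpoint sets.

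\begin{thebibliography}{99}\small
\bibitem{sn} M. Shirokikh and S. Nikolenko. Sparse prefix caching for hybrid and recurrent LLM serving. arXiv:2605.05219, 2026.
\bibitem{prefixchain} G. Wang et al. PrefixChain: Compact prefix caching for hybrid LLMs. arXiv:2611.40264, 2026.
\bibitem{frontier} Z. Wang and Y. Wang. FrontierReplay: Split-free exact prefix caching for hybrid language models. arXiv:2611.26020, 2026.
\bibitem{der} S. F. de Rezende, D. Engstr\"om, and L. Reyzin. Separating the pebbling model from the random oracle model. Cryptology ePrint Archive, 2026/1024.
\bibitem{marszalik} P. Marszalik. When pebbles are not atomic: A polynomial separation between pure and entangled pebbling. arXiv:2610.27249, 2026.
\bibitem{marconi} R. Pan et al. Marconi: Prefix caching for the era of hybrid LLMs. \emph{MLSys}, 2025.
\bibitem{premix} Premix: Towards optimal caching for hybrid LLM serving. arXiv:2612.17776, 2026.
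\bibitem{gm} A. G\'al and P. B. Miltersen. The cell probe complexity of succinct data structures. \emph{Theoret. Comput. Sci.}, 2007.
\bibitem{miltersen} P. B. Miltersen. Lower bounds on the size of selection and rank indexes. \emph{SODA}, 2005.
\bibitem{golynski} A. Golynski. Optimal lower bounds for rank and select indexes. \emph{Theoret. Comput. Sci.}, 2007.
\bibitem{pv} P. Pudl\'ak and Z. Vav\v{r}\'in. Computation of rigidity of order $n^2/r$ for one simple matrix. \emph{Comment. Math. Univ. Carolin.}, 1991.
\bibitem{nrs} N. Nisan, S. Rudich, and M. Saks. Products and help bits in decision trees. \emph{FOCS}, 1994.
\bibitem{mackay} M. MacKay, P. Vicol, J. Ba, and R. Grosse. Reversible recurrent neural networks. \emph{NeurIPS}, 2018.
\bibitem{dnw} C. Dwork, M. Naor, and H. Wee. Pebbling and proofs of work. \emph{CRYPTO}, 2005.
\bibitem{scrypt} J. Alwen, B. Chen, K. Pietrzak, L. Reyzin, and S. Tessaro. Scrypt is maximally memory-hard. \emph{EUROCRYPT}, 2017.
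\bibitem{pietrzak} K. Pietrzak. Proofs of catalytic space. \emph{ITCS}, 2019.
\bibitem{bbjk} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. Index coding with side information. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{yma} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr. The exact rate-memory tradeoff for caching with uncoded prefetching. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{tamir} A. Tamir. An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. \emph{Oper. Res. Lett.}, 1996.
\bibitem{lv} J.-H. Lin and J. S. Vitter. $\varepsilon$-approximations with minimum packing constraint violation. \emph{STOC}, 1992.
\bibitem{mamba2} T. Dao and A. Gu. Transformers are SSMs: Generalized models and efficient algorithms through structured state space duality. \emph{ICML}, 2024.
\bibitem{gla} S. Yang, B. Wang, Y. Shen, R. Panda, and Y. Kim. Gated linear attention transformers with hardware-efficient training. \emph{ICML}, 2024.
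\bibitem{gdn} S. Yang, J. Kautz, and A. Hatamizadeh. Gated delta networks: Improving Mamba2 with delta rule. \emph{ICLR}, 2025.
\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

In the linear model we work with $z_v=\Phi_v^{-1}h_v$. Returning $h_v$ is equivalent to returning $z_v$, and
\begin{equation}
z_o=0,\qquad z_v-z_{\pa(v)}=\Phi_v^{-1}B_vu_v .
\label{eq:z}
\end{equation}
We write $\mathcal B(v,\rho)$ for the set of nodes within distance $\rho$ of $v$.

\subsection{Blockwise recomputation}

We need a classical property of subtrees of a tree.

\begin{lemma}[Packing and covering]
\label{lem:balls}
For any family of balls in a tree, there is a number $t$ such that $t$ of the balls are pairwise disjoint and some $t$ nodes meet all the balls.
\end{lemma}

\begin{proof}
Take a ball whose top node $c$ is deepest. Any ball that meets it contains a descendant of $c$ and has its top no deeper than $c$, so it contains $c$. Select the ball and the node $c$, discard all balls that contain $c$, and repeat.
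\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We prove part 2. Part 1 is the case $\kappa=1$, together with the fact that checkpoints achieve work $d(v;\C)$.

Put $\rho_v=T_v+2(\kappa-1)$. Apply Lemma~\ref{lem:balls} to the balls $\mathcal B(v,\rho_v)$ that avoid $o$. We obtain a set $\C$ of size $t$ with $d(v;\C)\le\rho_v$ for all $v$, and requests $q_1,\dots,q_t$ whose balls are disjoint and avoid $o$. It remains to show $t\le M$.

\emph{Step 1: each linear form in the answers depends on many inputs.}
Let $\xi_1,\dots,\xi_t\in\F^D$, and suppose that $I=\{i:\xi_i\ne0\}$ is nonempty. By~\eqref{eq:z},
\[
\sum_i\xi_i^\top z_{q_i}=\sum_{v\ne o}\sigma_v^\top\Phi_v^{-1}B_vu_v,
\qquad
\sigma_v=\sum_{i:\ q_i\text{ in the subtree of }v}\xi_i .
\]
Call the edge $v$ \emph{active} if $\sigma_v\ne0$, and \emph{sensitive} if $\sigma_v^\top\Phi_v^{-1}B_v\ne0$. Call $o$ and the nodes $q_i$ with $i\in I$ \emph{terminals}.

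At a non-root node $v$, the difference between $\sigma_v$ and the sum of $\sigma_u$ over the children $u$ is $\xi_i$ if $v=q_i$, and zero otherwise. So each $q_i$ with $i\in I$ touches an active edge, and every leaf of the forest of active edges is a terminal. The component of $q_i$ therefore contains another terminal, which lies outside the ball of $q_i$. The path to it has $\rho_{q_i}$ edges inside this ball, followed by an edge that is inside none of the $t$ balls. Hence at least $1+\sum_{i\in I}\rho_{q_i}$ edges are active.

Cut the active forest into paths at its terminals and at its nodes of degree at least three. There are at most $|I|+1$ terminals, and thus at most $|I|-1$ nodes of degree at least three, so there are fewer than $2|I|$ paths. Along each path, $\sigma_v$ is one nonzero vector up to sign. By the spanning assumption, at most $\kappa-1$ edges of the path are insensitive. The number of sensitive edges is therefore at least
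\[
1+\sum_{i\in I}\rho_{q_i}-2|I|(\kappa-1)=1+\sum_{i\in I}T_{q_i}.
\]

\emph{Step 2: one cache content serves few inputs.}
Fix a cache content, and draw the input uniformly without regard to that content. Run the decoder for $q_i$, stopping it with an arbitrary answer if it tries to exceed $T_{q_i}$ probes. Let $\hat z_i$ be its answer, in the coordinates~\eqref{eq:z}.

Condition on the probes made by the requests in $I$ and on their results. This fixes $\hat z_i$ for $i\in I$, and the unprobed inputs remain independent and uniform. By Step 1, some sensitive edge is unprobed. So $\sum_i\xi_i^\top(z_{q_i}-\hat z_i)$ is uniform on $\F$.

This holds for every nonzero $(\xi_i)$. All nontrivial Fourier coefficients of the distribution of $(z_{q_i}-\hat z_i)_{i\le t}$ thus vanish, so this vector is uniform on $\F^{Dt}$. The fixed content gives $t$ correct answers on exactly a fraction $|\F|^{-Dt}$ of the inputs. Every input is served correctly by its own content, and there are at most $|\F|^{DM}$ contents. Hence $t\le M$.
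\end{proof}

\subsection{Partial recomputation}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Draw the input uniformly, and measure entropy in base $|\F|$. The map~\eqref{eq:z} is a bijection, so the $z_v$ with $v\ne o$ are independent and uniform. Let $Y$ consist of $z_v$ for all $v\notin\bigcup_iS_i$, and of $z_v-z_{q_i}$ for all $i$ and $v\in S_i$. Given $Y$, the vectors $z_{q_1},\dots,z_{q_t}$ are still independent and uniform. Writing $Z$ for the cache content, the chain rule gives
\[
Dt\le H(Z)+\sum_{i=1}^tH\bigl(z_{q_i}\mid Z,Y,z_{q_1},\dots,z_{q_{i-1}}\bigr).
\]
Let $X_i=\partial S_i\cup\dots\cup\partial S_t$. An edge $e\notin X_i$ has either both endpoints in one set $S_j$ with $j\ge i$, or no endpoint in any such set. In both cases, the conditioning in the $i$th term determines $u_e$ through~\eqref{eq:z}.

Given that conditioning, the run of request $q_i$ is therefore determined by the sequence of symbols returned by its probes in $X_i$. The possible sequences form a prefix-free set, since the symbols seen so far determine whether another such probe follows. By the source coding theorem, the $i$th term is at most the mean length of the sequence, which is $DT_{q_i}(X_i)$. Finally, $H(Z)\le DM$.
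\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}.1]
Let $N_j=|P_j|$ and $W_j=\sum_{v\in P_j}T_v$. We first show that, for all positive integers $g_1,\dots,g_k$,
\begin{equation}
M+k\ge\sum_{j=1}^k\left(\frac{N_j}{g_j}-\frac{W_j}{g_j^2}\right).
\label{eq:lattice}
\end{equation}
Number the nodes of $P_j$ downward from $1$, and choose a uniform residue $\theta_j$ modulo $g_j$. Take all segments $\{i+1,\dots,i+g_j\}$ with $i\equiv\theta_j$ and $0\le i\le N_j-1-g_j$. Their expected number is at least $N_j/g_j-1$. No segment contains the last node of $P_j$, so the boundary of a segment consists of the two edges $i+1$ and $i+g_j+1$ of $P_j$. Each edge of $P_j$ is thus a boundary edge with probability at most $1/g_j$.

Pick a uniform request in each segment, and apply Lemma~\ref{lem:cut} with the segments in order of nondecreasing length. Let $X^{(j)}$ be the set of boundary edges of all segments of length at least $g_j$. Any fixed edge lies in $X^{(j)}$ with probability at most $1/g_j$. Given the residues, a node $v\in P_j$ is picked with probability at most $1/g_j$, and the lemma then subtracts at most $T_v(X^{(j)})$ for it. The expected amount subtracted for $v$ is at most $T_v/g_j^2$. This proves~\eqref{eq:lattice}.

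Let $\mu_j=\sup_g(N_j/g-W_j/g^2)$, over positive integers $g$. Then $0\le\mu_j\le N_j$, and $\sum_j\mu_j\le M+k$ by~\eqref{eq:lattice}. Put $m_j=\min\{N_j,\lfloor\mu_j\rfloor+1\}$, so that $m_j\ge\mu_j$ and $\sum_jm_j\le M+2k$.

Split $P_j$ into $m_j$ intervals whose sizes differ by at most one, and place a checkpoint at a middle node of each. All sizes lie in $\{2g-1,2g,2g+1\}$ for some integer $g\ge1$. In an interval of such a size $s$, the distances to the middle sum to $\lfloor s^2/4\rfloor=gs-g^2$. Therefore
\begin{equation}
\sum_{v\in P_j}d(v;\C)\le gN_j-g^2m_j\le gN_j-g^2\mu_j\le W_j.
\label{eq:balanced}
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}.2]
Apply Lemma~\ref{lem:balls} to the balls $\mathcal B(v,\lfloor(1+\varepsilon)T_v\rfloor)$ that avoid $o$. It gives a set $\C$ of size $t$ with the required distances. It also gives $t$ disjoint balls, with centers $q_i$ and radii $\rho_1\le\dots\le\rho_t$.

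Draw a single $\theta$ uniformly from $[0,1)$, and put
\[
S_i=\mathcal B\bigl(q_i,\ \rho_i-\lfloor\theta(\rho_i+1)\rfloor\bigr).
\]
An edge lies in $\partial S_j$ for at most one of the $\rho_j+1$ equally likely radii, and only if it has an endpoint in the $j$th ball. If its endpoints lie in two different balls, then for each of them it lies in $\partial S_j$ exactly when $\theta<1/(\rho_j+1)$, and these two events are nested. In all cases, the edge lies in $\partial S_i\cup\dots\cup\partial S_t$ with probability at most $1/(\rho_i+1)$. Averaging Lemma~\ref{lem:cut} over $\theta$ gives
\[
M\ge\sum_{i=1}^t\left(1-\frac{T_{q_i}}{\rho_i+1}\right)\ge\frac{\varepsilon t}{1+\varepsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}.3]
Let $g^*=N/(2(M+1))$. For $k=1$, inequality~\eqref{eq:lattice} reads
\[
\frac1N\sum_vT_v\ge g-\frac{(M+1)g^2}{N}=\frac{N}{4(M+1)}-\frac{M+1}{N}(g-g^*)^2.
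\]
Take $g=\lceil g^*\rceil$. For the upper bound, the first inequality of~\eqref{eq:balanced} with $M$ intervals gives total work at most $gN-g^2M\le N^2/(4M)$.
\end{proof}

\subsection{Black-box recurrences}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Fix an order $\pi$ of the requests with $p_v>0$, and run their decoders one after another. This run has at most $n(Q+1)$ events, each of which is a call or an answer. Call a non-root state \emph{fresh} if some event uses it and no earlier event produces it. Let $J$ be the number of fresh states. We claim that $\E J\le LM'$.

The cells can be sampled as follows. Draw all non-root states, all activations $a_v^\ell$ with $\ell\ge1$, and auxiliary functions $F'_{v,\ell}$ independently and uniformly. Let $F_{v,\ell}$ agree with $F'_{v,\ell}$ except at its genuine input, where it returns $(h_v^\ell,a_v^\ell)$. The genuine input of a cell depends only on the outputs of earlier cells, so the resulting cells are independent and uniform. Now condition on $F'$ and on the activations. The $nL$ states remain independent and uniform.

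Describe these states by a string with three parts:
\begin{enumerate}
\item[(1)] the cache content;
\item[(2)] for each fresh state, a continuation bit, the name of the state and the index of the event that first uses it ($\eta$ bits in all), with one stop bit after the list;
\item[(3)] the values of all other states, in a fixed order.
\end{enumerate}
The states can be recovered from this string by simulating the run. At each event, first read off any fresh state that part (2) locates there. Suppose the event is a call to $F_{v,\ell}$. If $h^\ell_{\pa(v)}$ is known, a comparison shows whether the call is genuine. If it is unknown, then it is fresh and its first use comes later, so the call is not genuine. A call that is not genuine is answered from $F'$. A genuine call is answered with $(h_v^\ell,a_v^\ell)$. Here $h_v^\ell$ is known, because it is either in part (3) or fresh, and a fresh state is used before it is produced. By the end of the run, all fresh states have been read off.

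The description is prefix-free, so its mean length is at least $nLw$:
\[
MLw+1+\eta\,\E J+(nL-\E J)\,w\ge nLw .
\]
Hence $\E J\le(MLw+1)/(w-\eta)\le LM'$. The simulation knows the activations, so the claim also holds when the decoder receives them for free.

Finally, choose $\pi$ at random, independently of the cells, by sorting independent exponential clocks of rates $p_v$. Fix the cells and a state $h_v^\ell$ with $k_v^\ell>0$. Among the requests that use or produce this state, the first in $\pi$ does not produce it with probability $1-c_v^\ell/k_v^\ell=x_v^\ell$. In that case the state is fresh. Summing over states and averaging over the cells proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Define, from the leaves upward,
\[
g_v=p_v+\sum_uf_u,\qquad f_v=\min\{g_v,c_v\},\qquad y_v=1-f_v/g_v,
\]
with $y_v=0$ if $g_v=0$. Put each $v$ in $\C$ independently with probability $y_v$. A request replays $v$ exactly when it lies in the subtree of $v$ and the path from $v$ to it contains no checkpoint. By induction, the expected mass of such requests is $(1-y_v)g_v=f_v$. The expected work is thus $\sum_vf_v\le\sum_vc_v$.

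It remains to bound $\sum_vy_v$. Since $s_v\le c_v$ and $s_v\le p_v+\sum_us_u$, induction gives $s_v\le f_v$. Define the potential
\[
\varphi_v=(f_v-s_v)/c_v\in[0,1],
\]
with $\varphi_v=0$ if $c_v=0$. We will show that
\begin{equation}
y_v+\varphi_v\le\sum_u\varphi_u+\tfrac94x_v .
\label{eq:potential}
\end{equation}
Summing~\eqref{eq:potential} over $v$ cancels all potentials except the nonnegative ones at the children of the root, and gives $\sum_vy_v\le\frac94\sum_vx_v$.

Drop the index $v$, and put $\tau=x+\sum_u\varphi_u$. Then~\eqref{eq:potential} says that $y+\varphi\le\tau+\frac54x$. The hypotheses give
\begin{equation}
g-s=\sum_uc_u\varphi_u+\Bigl(p+\sum_us_u-s\Bigr)\le k\sum_u\varphi_u+kx=k\tau .
\label{eq:excess}
\end{equation}
If $k=0$, then $s=g=0$ and $y=\varphi=0$. If $c=0<k$, then $x=1$ and $y+\varphi\le1$. In both cases we are done.

Now let $c>0$ and $\beta=(g-s)/c$. By~\eqref{eq:excess}, $(1-x)\beta\le\tau$. Also $y\le(g-f)/c$, because $y>0$ only when $g>c$. Hence $y+\varphi\le\beta$.

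\emph{Case $\beta\le1$.} Here $y+\varphi\le(1-x)\beta+x\beta\le\tau+x$.

\emph{Case $\beta>1$.} Here $g\ge g-s>c$, so $f=c$ and
\[
\frac1\beta-\frac cg=\frac{cs}{g(g-s)}\le\frac sc .
\]
Since $\tau\ge(1-x)\beta>0$, it follows that
\[
y+\varphi=2-\frac cg-\frac sc\le2-\frac1\beta\le2-\frac{1-x}{\tau}.
\]
The last expression is at most $\tau+\frac54x$ exactly when
\[
(1-\tau)^2+x\bigl(\tfrac54\tau-1\bigr)\ge0 .
\]
This is clear for $\tau\ge\frac45$. For $\tau<\frac45$, the inequality $x\le\tau$ shows that the left side is at least $(1-\tau)^2+\frac54\tau^2-\tau=(1-\frac32\tau)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
\emph{One law.} Fix $p$, the cells and a layer $\ell$. Let $s_v$ be the mass of the requests $q$ in the subtree of $v$ that produce the layer-$\ell$ state at every node of the path from $v$ to $q$. We check the hypotheses of Lemma~\ref{lem:round} for $s_v$, $c_v^\ell$ and $k_v^\ell$.

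Clearly $s_v\le c_v^\ell\le k_v^\ell$. A request that produces $h_u^\ell$ at a child $u$ uses $h_v^\ell$, so $c_u^\ell\le k_v^\ell$. The requests counted by $p_v+\sum_us_u$ are distinct, and all of them use $h_v^\ell$. Those among them that also produce it are exactly the ones counted by $s_v$. The rest have mass at most $k_v^\ell-c_v^\ell$.

Now draw the cells and a uniform layer, and take the random set given by Lemma~\ref{lem:round}. By Lemma~\ref{lem:order}, its mean size is at most $\bar m:=\frac94M'$. For fixed cells, $\sum_{\ell,v}c_v^\ell$ is at most the $p$-average number of calls. The expected work of the set is therefore at most $\sum_vp_vT_v$.

\emph{All requests at once.} The distributions of $\C$ with mean size at most $\bar m$ form a compact convex set. We have shown that for each $p$, one of them satisfies $\sum_vp_v(\E[r(v;\C)]-T_v)\le0$. This expression is bilinear in $p$ and the distribution. By the minimax theorem, a single distribution satisfies the inequality for every $p$, and hence for every request.

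\emph{A fixed budget on a single prefix.} Let $\alpha_v=\Pr[v\in\C]$. Lay half-open intervals of lengths $\alpha_1,\dots,\alpha_N$ end to end on the real line. For a uniform $\theta\in[0,1)$, select the nodes whose intervals meet $\theta+\mathbb Z$. At most $m=\lceil\bar m\rceil$ nodes are selected. A set $I$ of consecutive nodes is missed with probability $\max\{0,1-\sum_{v\in I}\alpha_v\}$, and by the union bound $\C$ misses $I$ at least as often. Since $r(v;\cdot)$ counts the missed sets among $\{i,\dots,v\}$ for $1\le i\le v$, the expected work does not increase. So $V_m(p)\le\sum_vp_vT_v$.

\emph{A fixed budget on a trie.} Minimizing the expected work under $p$ subject to mean size at most $\bar m$ is a linear program with two constraints. It has an optimal solution supported on two sets $\C_1,\C_2$, with weights $1-\lambda$ and $\lambda$, where $|\C_1|\le\bar m$ and $\lambda|\C_2|\le\bar m$. Add to $\C_1$ a uniform subset of $\C_2$ of size $\lceil\lambda|\C_2|\rceil$. The result has at most $2m$ nodes. Each request keeps its checkpoint from $\C_1$, and gets its checkpoint from $\C_2$ with probability at least $\lambda$. Its expected work is thus at most $(1-\lambda)r(v;\C_1)+\lambda r(v;\C_2)$. So $V_{2m}(p)\le\sum_vp_vT_v$.
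\end{proof}

\subsection{Proof of Theorem~\ref{thm:xor}}

\begin{proof}
Store $h_3^1\oplus h_4^2$ and the activations $a_1^1,\dots,a_4^1$. This takes $w+4w_a$ bits, so $M=\frac12+2w_a/w$.

Request $4$ runs layer $1$ over all four tokens. It learns $h_3^1$ and $h_4^1$, and recovers $h_4^2$ from the XOR. Request $3$ runs layer $2$ over all four tokens, using the stored activations. It learns $h_3^2$ and $h_4^2$, and recovers $h_3^1$. Each request makes four calls, so $T_3=T_4=2$. Requests $1$ and $2$ replay from the root.

Under the given law, the empty set has work $\frac{15}4$, and the best single checkpoint, at $3$ or at $4$, has work $\frac34$. Hence every set satisfies
\[
\sum_vp_v\,r(v;\C)\ge\tfrac{15}4-3|\C| .
\]
Expected work at most $2$ forces $\E|\C|\ge\frac7{12}$. As $w\to\infty$ with $w_a$ fixed, $M'\to\frac12$, so the ratio $\frac7{12}/M'$ tends to $\frac76$.
\end{proof}

\end{document}
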